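# Hierarchical Clustering with Arbitrary Linkages, Constant-Factor Guarantees, and the Need for Dendrogram Inversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single, complete, average, and Ward linkages can return partitions far worse than optimal, although hierarchies that are within a constant factor of the optimum at every level exist. We determine whether a better linkage function can close this gap. For the $k$-means and $k$-median objectives it cannot: every deterministic linkage has an unbounded approximation ratio, even on binary vectors with the Euclidean distance. For the maximum diameter it can, but at the price of dendrogram inversions. Every isometry-invariant, inversion-free linkage has ratio at least $k$ in metric spaces, whereas an explicit linkage with inversions has ratio at most 16 for all $k$.

## 1. Introduction

Hierarchical clustering describes a dataset by nested partitions, one for each number of clusters $k$. Most often it is computed agglomeratively: a *linkage function* scores every pair of current clusters, and the best pair is merged. New linkages continue to be proposed (e.g., [4, 14, 26]), and the question of which one to use is still debated [14].

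A standard way to judge a hierarchy, due to Dasgupta and Long [11], is to compare each of its levels with an optimal partition of the same size. Good hierarchies always exist. For the maximum diameter and radius, a factor of 8 is attainable in polynomial time [8, 11], and the best possible factors are known [3]. Constant factors are also attainable for $k$-median and $k$-means [20, 24]. None of these algorithms is defined by a linkage function.

The popular linkages fare much worse. For the maximum diameter in metric spaces, a lower bound of $\Omega(k)$ was proved for single linkage in [11], for the complete and minimax linkages in [2], and for average linkage in [18]; see [2, 10] for upper bounds. For Euclidean $k$-means, Großwendt, Röglin, and Schmidt [15] showed that Ward's method can lose a factor of $\Omega((3/2)^d)$ in $\mathbb{R}^d$. The related reverse greedy heuristics have unbounded ratios too [9, 16].

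Each of these results concerns a single rule. They leave open whether the failure lies in the rules examined or in the agglomerative scheme itself: *is there any linkage function with a constant approximation ratio?* We answer this question for all the objectives above.

- For the maximum diameter, every isometry-invariant linkage without inversions has ratio at least $k$ (Theorem 5). This gives a common reason for the four $\Omega(k)$ bounds, and its order is optimal.
- If inversions are permitted, there is a linkage with ratio at most 16 for both the diameter and the radius (Theorem 10). There is also a scale-invariant one with ratio at most 44 (Theorem 12).
- For $k$-means and $k$-median, no linkage has a bounded ratio, even in Euclidean spaces (Theorem 13). We assume no monotonicity, continuity, or computability of the linkage.

Sections 2 and 3 fix the notation and the classes of linkages. Sections 4, 5, and 6 prove the three results in turn, and Section 7 lists the questions that remain.

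## 2. Agglomerative Clustering and Approximation Ratios

Let $(X,d)$ be a metric space with $n$ points, labelled by distinct natural numbers. A *cluster* is a nonempty set of points together with its *merge tree*, the unordered binary tree that records how it was assembled.

**Definition 1.** A *linkage* $\ell$ assigns to every two disjoint clusters a value $\ell(A,B)=\ell(B,A)$ in a fixed linearly ordered set. The value depends only on the labelled merge trees of $A$ and $B$ and on the distances within $A\cup B$.

A *run* of $\ell$ on $X$ is any execution of the following procedure.

1. Begin with the partition of $X$ into singletons.
2. While more than one cluster remains:
   1. choose a pair $A\ne B$ that minimises $\ell(A,B)$;
   2. replace it by $A\cup B$, and call $\ell(A,B)$ the *height* of this merge.

The *$k$-partition* of a run is the one reached after $n-k$ merges.

**Remark 2.** Definition 1 covers the Lance–Williams family [19], including the Ward, centroid, and median linkages, as well as the minimax [4] and OWA-based [26] ones. A tie-breaking rule that ranks pairs by their labels can be built into $\ell$ as a second, lexicographically compared component, which makes the run unique. The definition excludes rules that inspect points outside $A\cup B$.

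For a cluster $C$ and an exponent $z\ge1$, let:

$$
\operatorname{diam}(C)=\max_{x,y\in C}d(x,y),\qquad
\operatorname{rad}(C)=\min_{c\in C}\max_{x\in C}d(c,x),\qquad
\operatorname{cost}_z(C)=\min_{c\in C}\sum_{x\in C}d(c,x)^z .
$$

The diameter and the radius of a partition are the maxima over its clusters, and its $z$-cost is the sum over its clusters. The cases $z=1$ and $z=2$ give $k$-median and $k$-means. Allowing centres anywhere in an ambient space, e.g., at centroids, lowers $\operatorname{cost}_z$ by a factor of at most $2^z$, since a centre can be replaced by its nearest point of $C$. This choice therefore does not affect whether a ratio is bounded.

For a given objective, $\mathrm{OPT}_k$ denotes its minimum over partitions into at most $k$ parts. The *ratio of $\ell$ at level $k$* is the supremum, over all inputs with $n>k$ and all runs, of the value of the $k$-partition divided by $\mathrm{OPT}_k$.

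## 3. Linkage Properties

**Definition 3.** A linkage is:

- *isometry-invariant*, if $\ell(A,B)$ is unchanged by bijections that preserve the distances and the two merge trees;
- *inversion-free*, if the heights are nondecreasing in every run;
- *reducible* [7], if $\ell(A\cup B,C)\ge\min\{\ell(A,C),\ell(B,C)\}$ whenever $\ell(A,B)$ does not exceed this minimum;
- *shift-increasing*, if adding the same positive constant to all the distances between $A$ and $B$ strictly increases $\ell(A,B)$.

Reducible linkages are inversion-free. Reducibility also underlies the nearest-neighbour chain algorithm [22].

**Example 4.** The single, complete, average, and weighted average linkages have all four properties. The minimax linkage is isometry-invariant and inversion-free [4]. So is Ward's linkage, extended to metric spaces by its update formula [21].

## 4. Inversion-free linkages and the maximum diameter

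Like the instances for complete linkage in [2], our input is built by repeatedly joining a cluster to a shifted copy of itself. To handle an unknown linkage, we use a metric in which a shift by almost 1 cannot be told from a shift by almost 0.

**Theorem 5.** Let $\ell$ be isometry-invariant and inversion-free. For every $k\ge2$, its ratio at level $k$ is at least $k$ for the diameter and at least $k/2$ for the radius.

*Proof.* Equip $\mathbb{R}$ with the translation-invariant metric $\rho(x,y)=\lceil|x-y|\rceil$. Put $\varepsilon_i=2^{i-k-3}/k$ and $E_i=\varepsilon_1+\dots+\varepsilon_i$, with $E_0=0$. Then $E_i<\varepsilon_{i+1}$ and $k\varepsilon_{k+1}=1/4$.

Start with $A_0=\{0\}$ and $a_0=0$. Given $A_{i-1}$ and $a_{i-1}$, define:

$$
\lambda_i(m)=\ell\big(A_{i-1},\,A_{i-1}+m+\tfrac12\big),\qquad m=0,1,\dots,k-1-a_{i-1},
$$

where translates inherit the merge tree. Let $m_i$ minimise $\lambda_i$.

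- If $m_i<k-1-a_{i-1}$, set $u_i=m_i+1-\varepsilon_i$ and $a_i=a_{i-1}+m_i+1$.
- Otherwise, set $u_i=m_i+\varepsilon_i$ and $a_i=k-1$. This step is the last one, and we write $J=i$.

In both cases, $A_i$ is the merge of $A_{i-1}$ and $A_{i-1}+u_i$. Moreover, $\lfloor u_i\rfloor=m_i$ and $u_i=a_i-a_{i-1}\pm\varepsilon_i$. As $a_i$ strictly increases before the last step, we have $J\le k$.

The input is:

$$
X=\Big\{\sum_{j=1}^J s_ju_j+c\,\varepsilon_{J+1}:\ s_j\in\{0,1\},\ c\in\{0,\dots,k-1\}\Big\}.
$$

For $i=1,\dots,J+1$, let $\mathcal P_i$ consist of the clusters $A_{i-1}+v$, where $v=\sum_{j\ge i}s_ju_j+c\varepsilon_{J+1}$.

Take two such offsets with different coefficients. Their difference is $b+\theta$, where $b$ is an integer with $|b|\le k-1-a_{i-1}$, and $\theta$ collects the $\varepsilon$-terms. Let $j$ be the highest index at which the coefficients differ, with $c$ having index $J+1$. Then:

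$$
E_{i-1}<\varepsilon_j-(E_{j-1}-E_{i-1})\le|\theta|<\tfrac14. \tag{1}
$$

For $i=1$, this shows that the $k2^J$ listed points are distinct. Hence each $\mathcal P_i$ is a partition of $X$.

Consider two clusters of $\mathcal P_i$, $i\le J$, whose offsets differ by $t>0$. For $x,y\in A_{i-1}$, the number $y-x$ is within $E_{i-1}$ of an integer $e$. By (1), both $y+t-x$ and $y+\lfloor t\rfloor+\frac12-x$ lie in the open interval $(e+\lfloor t\rfloor,\,e+\lfloor t\rfloor+1)$. They therefore give the same value of $\rho$. By isometry invariance, the two clusters have linkage $\lambda_i(\lfloor t\rfloor)$, where $0\le\lfloor t\rfloor\le k-1-a_{i-1}$.

Thus every pair in $\mathcal P_i$ has linkage at least $\lambda_i(m_i)$. Equality holds for *partners*, the pairs whose union belongs to $\mathcal P_{i+1}$. A run that has reached $\mathcal P_i$ may therefore merge one pair of partners. As $\ell$ is inversion-free, no pair has a smaller linkage afterwards, so the run may merge another pair of partners, and so on. By induction, some run reaches $\mathcal P_{J+1}$.

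This partition consists of $k$ translates of $A_J$. The set $A_J$ contains $0$ and $\sum_j u_j=k-1+\varepsilon_J-E_{J-1}>k-1$. Its diameter is thus at least $k$, and its radius is at least $k/2$.

On the other hand, every point of $X$ lies within $1/4$ of one of the integers $0,\dots,k-1$. Grouping the points by this integer gives at most $k$ parts of $\rho$-diameter at most 1. ∎

Single linkage has ratio $O(k)$ [2]. The best ratio of an isometry-invariant, inversion-free linkage is therefore $\Theta(k)$.

The run above depends on how ties are resolved. For the usual reducible linkages, this dependence can be removed.

**Theorem 6.** Let $\ell$ be isometry-invariant, reducible, and shift-increasing. For every $k\ge2$ and $\beta<k$, there is an input on which the $k$-partition of *every* run has diameter greater than $\beta\,\mathrm{OPT}_k$.

*Proof.* Repeat the construction with the metric $\rho+\eta w$, where $\eta>0$. Here $w(x,y)=i$ if $x\neq y$ first share a cluster in $\mathcal P_{i+1}$, and $w(x,y)=J+1$ if they never do, so $w$ is an ultrametric. Accordingly, $\lambda_i(m)$ is now evaluated on two copies of the perturbed $A_{i-1}$ with cross distances $\rho(x,y+m+\frac12)+\eta i$.

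Between two clusters of $\mathcal P_i$, the function $w$ is constant. It equals $i$ for partners and exceeds $i$ otherwise. Hence partners have linkage $\lambda_i(m_i)$, and all other pairs have a strictly greater one. By reducibility, merging partners creates only pairs with linkage strictly above $\lambda_i(m_i)$.

Every run therefore passes from $\mathcal P_i$ to $\mathcal P_{i+1}$. Its $k$-partition has diameter at least $k$, whereas $\mathrm{OPT}_k\le1+\eta(k+1)$. It remains to take $\eta$ small. ∎

As an application, let $d_{(1)}\ge\dots\ge d_{(N)}$ be the $N=|A||B|$ distances between $A$ and $B$. The OWA-based linkage generated by a sequence $(c_i)$ is $\sum_{i\le N}c_id_{(i)}/\sum_{i\le N}c_i$.

**Corollary 7.** Theorem 6 applies to this linkage whenever $c_1=1$, $c_2\ge c_3\ge\dots\ge0$, and:

$$
\sum_{i=a+1}^{a+l}c_i\sum_{i=1}^{m}c_i\ \ge\ \sum_{i=a+1}^{a+m}c_i\sum_{i=1}^{l}c_i\qquad\text{for all }a\ge1\text{ and }l<m.
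$$

*Proof.* Gagolewski et al. [13] proved that these conditions imply $\ell(A\cup B,C)\ge\min\{\ell(A,C),\ell(B,C)\}$. The other two properties are immediate. ∎

**Remark 8.** A statement about every run needs some strictness assumption. A constant linkage is reducible, yet every hierarchy is one of its runs.

## 5. Linkages with inversions

In the proof of Theorem 5, the absence of inversions let many clusters grow side by side. An inversion allows a new cluster to absorb its surroundings before any other one starts to grow. We use this to express the doubling idea of Charikar et al. [8] and Dasgupta and Long [11] through a linkage function.

We call a partition *quiet* if none of its pairs has linkage 0. Let $\hat r(A)$ be $\operatorname{rad}(A)$ rounded up to an integer power of 4, with $\hat r(A)=0$ for singletons.

**Definition 9.** A cluster $A$ *covers* $B$ if $\hat r(B)<\hat r(A)$ and some point of $A$ is within distance $\hat r(A)$ of all the points of $A\cup B$. The *covering linkage* is:

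$$
\ell(A,B)=\begin{cases}0&\text{if one of the clusters covers the other,}\\ \max\{\hat r(A\cup B),\,4\hat r(A),\,4\hat r(B)\}&\text{otherwise.}\end{cases}
$$

This linkage ignores labels and merge trees, and it does not decrease when the distances between $A$ and $B$ increase. It is thus also a linkage in the narrower, monotone sense of [1].

**Theorem 10.** The covering linkage has ratio at most 16 at every level, for both the diameter and the radius.

*Proof.* Fix a run and $k<n$. Let $4t$ be the greatest of the first $n-k$ heights. It is positive, because the initial partition is quiet. By induction, $\hat r$ of a cluster never exceeds the greatest height so far. The $k$-partition therefore has radius at most $4t$ and diameter at most $8t$.

Let $\mathcal P$ be the partition just before the first merge of height $4t$. It is quiet and has more than $k$ clusters. We consider the run only up to $\mathcal P$, so all heights and all values of $\hat r$ are at most $t$. Call a cluster *wide* if $\hat r=t$, and *narrow* otherwise. Narrow clusters have radius at most $t/4$. For each cluster $A$, fix a centre $c_A$ attaining its radius.

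If $A$ is wide in a quiet partition $\mathcal Q$, then:

(a) every point of every narrow $B\in\mathcal Q$ is farther than $t/2$ from $c_A$;

(b) $A$ takes part in no further merge.

For (a), as $A$ does not cover $B$, some point of $B$ is farther than $t$ from $c_A$, and $\operatorname{diam}(B)\le t/2$.

For (b), consider the first later merge that involves a wide cluster $A$ of $\mathcal Q$, say with $B$. Its height is less than $4\hat r(A)$, so it is 0, and $A$ covers $B$. The cluster $B$ is a union of narrow clusters of $\mathcal Q$. But then $A$ covers each of these, although $\mathcal Q$ is quiet.

After a merge of positive height, each merge up to the next quiet partition involves the newest cluster, since all other pairs have positive linkage. Hence each quiet partition has just one cluster absent from the preceding quiet partition. By (b), that cluster is a union of narrow ones. By (a), its centre is farther than $t/2$ from the centres of all earlier wide clusters.

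It follows that $d(c_A,c_B)>t/2$ for any two wide clusters of $\mathcal P$. For a wide and a narrow one, the same holds by (a). If $A,B\in\mathcal P$ are both narrow, then $\ell(A,B)\ge4t$ forces $\operatorname{rad}(A\cup B)>t$, and so $d(c_A,c_B)>3t/4$.

We have found $k+1$ points at pairwise distances above $t/2$. The optimal diameter thus exceeds $t/2$, and the optimal radius exceeds $t/4$. ∎

Rounding makes the covering linkage depend on the unit of length. We can avoid this by using the merge tree, as the weighted average linkage does.

**Definition 11.** Each cluster has a *core* $P(A)\subseteq A$, with $P(\{x\})=\{x\}$. Write $\tau_A=\operatorname{diam}P(A)$ and $\delta(A,B)=\operatorname{diam}(P(A)\cup P(B))$. We say that $A$ *absorbs* $B$ if $\delta(A,B)\le11(\tau_A-\tau_B)$. The *core linkage* is defined as follows.

- If $A$ absorbs $B$, then $\ell(A,B)=0$ and $P(A\cup B)=P(A)$.
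- If neither absorbs the other, then $\ell(A,B)=\delta(A,B)$ and $P(A\cup B)=P(A)\cup P(B)$.

As $\delta>0$, two clusters cannot absorb each other. The core linkage is isometry-invariant, scales linearly with $d$, and satisfies $\ell(\{x\},\{y\})=d(x,y)$.

**Theorem 12.** The core linkage has ratio at most 44 at every level, for both the diameter and the radius.

*Proof.* We prove two invariants:

(i) in a quiet partition, $\delta(A,B)\ge4\tau_A$ for all $A\ne B$;

(ii) in every cluster, $d(y,x)\le11\tau_A$ for all $y\in P(A)$ and $x\in A$.

Both hold initially. Suppose that $A$ and $B$ from a quiet partition are merged into $N$ at height $t$. Then $\tau_N=t$ and $\tau_A,\tau_B\le t/4$. Hence (ii) holds for $N$, as $t+11t/4\le11t$. For any other cluster $C$, quietness gives:

$$
\delta(N,C)\ge\delta(A,C)>11(\tau_C-\tau_A)\ge11(\tau_C-t/4). \tag{2}
$$

In particular, $C$ does not absorb $N$. Until the next quiet partition, $N$ therefore absorbs other clusters and keeps its core. Each absorption preserves (ii), because $\delta(N,C)+11\tau_C\le11t$.

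A cluster $C$ that survives satisfies $\delta(N,C)>11(t-\tau_C)$. Adding (2) yields $\delta(N,C)>33t/8>4\tau_N$. Also, $\delta(N,C)\ge\delta(A,C)\ge4\tau_C$. This restores (i).

Now let $t$ be the greatest of the first $n-k$ heights. Every core in the $k$-partition has diameter at most $t$, so by (ii) the radius of that partition is at most $11t$. Just before a merge of height $t$, the partition is quiet, has more than $k$ clusters, and has $\delta\ge t$ for all pairs. By (i), points from two different cores are at distance at least $\delta(A,B)-\tau_A-\tau_B\ge t/2$. The optimal diameter and radius are thus at least $t/2$ and $t/4$, respectively. ∎

## 6. Arbitrary linkages and the $k$-means objective

For objectives that sum over the points, inversions do not suffice.

**Theorem 13.** For every linkage $\ell$ and all $z\ge1$ and $\alpha\ge1$, there are a set $X\subseteq\{0,1\}^q$ with the Euclidean distance, a level $k<|X|$, and a run whose $k$-partition has $z$-cost greater than $\alpha\,\mathrm{OPT}_k$.

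By Remark 2, the theorem also holds when ties are broken by labels.

We let the linkage choose the distances between two clusters, from a restricted menu, at the moment it merges them. Deferring the input in this way follows the adversary arguments for priority algorithms [6]. Our menu forces large clusters to be spread out. It also lets us complete the input so that a much cheaper partition exists.

### 6.1. The game

Let $h$ be the Hamming distance and $p=z/2$, so that $d^z=h^p$. We write $\operatorname{cost}$ for $\operatorname{cost}_z$, and call $\operatorname{cost}(C)/|C|$ the *spread* of $C$. Fix the constants:

$$
D=\lceil2^{p+1}\alpha\rceil+2,\qquad R=2\cdot4^p\alpha,\qquad W=R+3^p(3R+2^p),\qquad L=\alpha W,
$$

$$
r=\lceil(2L)^{1/p}\rceil,\qquad S=2D^{r+1}.
$$

Choose an integer $\Gamma$ with $(\Gamma/2)^p>2SL$, and put $g=3\Gamma$. Finally, choose an integer $q\ge4S^{g+1}\Gamma$ with $2^q>4S^2(q+1)^\Gamma$.

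Most of our clusters will have a *skeleton*. This is a tree on the points of the cluster, with positive integer edge lengths and degrees at most $D$, whose path metric is $h$. A point is *free* if its degree is less than $D$. A tree of total length at most $q$ embeds isometrically in $(\{0,1\}^q,h)$: we subdivide it into unit edges and use one coordinate per edge.

Let $A$ and $B$ be disjoint clusters, each with its own metric. A *placement* of them is a metric $h$ on $A\cup B$ that extends both, embeds isometrically in $\{0,1\}^q$, and is of one of two kinds.

- In a *junction*, both clusters have skeletons, and there are free points $x\in A$, $y\in B$ and an integer $m\ge1$ such that $h(a,b)=h(a,x)+m+h(y,b)$ for all $a\in A$, $b\in B$.
- In a *remote* placement, $h(a,b)\ge\Gamma$ for all $a\in A$, $b\in B$.

Skeletons are assigned recursively. A singleton has the trivial one. A union formed by a junction has the two skeletons joined by the edge $xy$ of length $m$. No other union has one.

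We call a cluster *tame* if it has a skeleton and spread at most $L$. Its *type* is the isomorphism class of its weighted skeleton.

**Lemma 14.**

(a) More than half of the points of any skeleton are free.

(b) A tame cluster has at most $S$ points.

(c) A cluster with at most $2S$ points and spread at most $L$ has $h$-diameter less than $\Gamma$.

(d) If $C$ has a skeleton with the set of free points $\Phi$, then $\sum_{x\in C}h(x,\Phi)^p\le\operatorname{cost}(C)/(D-2)$.

*Proof.* Let $c$ be an optimal centre of the cluster $C$ in question.

(a) The degrees sum to less than $2|C|$, and $D\ge4$.

(b) By Markov's inequality, at least half of the points are within distance $r$ of $c$. There are at most $1+D+\dots+D^r\le D^{r+1}$ such points.

(c) Otherwise, some point is at distance at least $\Gamma/2$ from $c$, and the cost exceeds $2SL$.

(d) Root the skeleton at $c$, and mark one child of every vertex that has children. From each unmarked child, follow marked children down to a childless vertex, which is free. Different unmarked children lead to different vertices. A non-free point $x$ has at least $D-2$ unmarked children. It thus obtains $D-2$ free descendants $y$ that are assigned to no other point, and each satisfies $h(x,\Phi)\le h(x,y)\le h(c,y)$. Summing over $x$ gives the claim. ∎

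By (b) and (c), the number $\nu$ of types of tame clusters is finite.

A *position* of the game is a family of disjoint labelled clusters, each with its own metric. No distances between different clusters are specified. The initial position consists of singletons, and there are two kinds of moves.

- A *merge* is made only when all the clusters are tame. Among all pairs of clusters and all their placements, we choose one that minimises $\ell$, evaluated with $d=\sqrt h$. We replace the pair by its union, with that placement as its metric.
- A *discard* deletes some clusters.

The minimum exists: there are finitely many placements, and any two tame clusters have a junction with $m=1$, of total length at most $2S\Gamma\le q$. If a merge creates a cluster of spread at most $L$, then the placement was not remote, by Lemma 14(b, c). The new cluster is then tame.

**Lemma 15.** Let $C_1,\dots,C_k$, $k\ge2$, belong to one position. Suppose that their union $X$ is embedded in $\{0,1\}^q$ so that $h$ is a placement of every pair $C_i,C_j$. Then $\{C_1,\dots,C_k\}$ is the $k$-partition of a run on $(X,\sqrt h)$.

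*Proof.* List the merges that built $C_1,\dots,C_k$ in the order of the game. They define a sequence of partitions of $X$, each contained in the position current at the time. We claim that $h$ is a placement of every pair in each of these partitions.

We argue backwards from the last partition. Suppose that $C$ is split into its two parts $A$ and $B$. The pair $A,B$ is placed by construction. Let $C'$ be another cluster. If $C,C'$ is remote, then so is $A,C'$. Otherwise, $C,C'$ is a junction at some $u\in C$, with a gap $m'$. Then $C$ has a skeleton, so it was formed by a junction, say $(x,y,m)$.

- If $u\in A$, then $u$ is free in $A$, and $A,C'$ is a junction at $u$.
- If $u\in B$, then $A,C'$ is a junction at $x$, with the gap $m+h(y,u)+m'$.

The pair $B,C'$ is symmetric, which proves the claim.

Each listed merge minimised $\ell$ over all placements of all pairs then present. In particular, it minimises $\ell$ over the pairs of the corresponding partition of $X$. ∎

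### 6.2. Two ways to complete the input

We call a position *winning* if some of its clusters can be embedded as in Lemma 15 so that their total cost exceeds $\alpha\,\mathrm{OPT}_k$. The first way to win applies when the spread grows abruptly.

**Lemma 16.** Let $T$ be a tame type of spread at most $R$. Suppose that a position contains a cluster $G$ with $|G|\le2S$ and spread greater than $L$, assembled from $j$ clusters of type $T$. If it also contains $j$ further clusters of type $T$, then it is winning.

*Proof.* Let $c$ be an optimal centre of $T$. By Lemma 14(a) and Markov's inequality, $T$ has a free point $x$ with $h(c,x)^p\le2R$.

Take the $j$ further clusters, and join their copies of $x$ to an auxiliary vertex by unit edges. The resulting tree has total length at most $2S\Gamma$, so it embeds in the cube. Let $Y$ be the union of these $j$ clusters, so that $|Y|=|G|$. Any two of them form a junction with $m=2$.

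Embed $G$ in the cube as well, and translate it modulo 2. At most $|G||Y|(q+1)^\Gamma<2^q$ translations bring a point of $G$ closer than $\Gamma$ to $Y$. We choose any other one, which makes $G$ remote from all the $j$ clusters.

This gives $k=j+1$ pairwise placed clusters, of total cost greater than $L|G|=\alpha W|G|$.

Compare them with the partition into $Y$ and the $j$ constituents of $G$. The constituents cost at most $R|G|$ in total. As the centre of $Y$, take one copy of $x$. Each copy of a point $a\in T$ is within $h(a,c)+h(c,x)+2$ of it, so:

$$
\operatorname{cost}(Y)\le3^p(R+2R+2^p)|Y|.
$$

Hence $\mathrm{OPT}_k\le W|G|$. ∎

The second way applies when many clusters have grown gradually. It uses a theorem of Erdős and Sachs [12]: for all $\sigma\ge2$ and $g\ge3$, there is a $\sigma$-regular graph of girth at least $g$ with at most $4\sigma^g$ vertices. A component of its bipartite double cover is a connected $\sigma$-regular bipartite graph of girth at least $g$. Its two sides have equal size, at most $4\sigma^g$.

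To pass from a graph to the cube, we use its mod 2 homology cover, as in [5, 23]. We verify the properties that we need.

**Lemma 17.** A position containing $2^q$ clusters of one tame type $T$ of spread greater than $R$ is winning.

*Proof.* Let $\Phi$ be the set of free points of $T$, and put $\sigma=|\Phi|$. As $T$ is not a singleton, $2\le\sigma\le S$. Take a bipartite graph as above, and call the vertices on its right side *hubs*. Replace each left vertex by a copy of the skeleton of $T$, subdivided into unit edges. Attach its $\sigma$ incident edges to the $\sigma$ free points, one to each. We obtain a connected graph $H$ of girth at least $g$, with at most $4S^{g+1}\Gamma\le q$ edges.

*The cover.* Fix a vertex $v_0$ of $H$. The vertices of $\widetilde H$ are the pairs $(v,F)$, where $F\subseteq E(H)$ has $\{v_0\}\triangle\{v\}$ as its set of odd-degree vertices. Each edge $e=vw$ joins $(v,F)$ to $(w,F\triangle\{e\})$. The projection $(v,F)\mapsto v$ is a covering map. Since $F$ determines $v$, we identify $(v,F)$ with the indicator vector of $F$ in $\{0,1\}^q$. Two facts follow from the girth bound.

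(i) The ends of a path in $\widetilde H$ of length $l<g$ are at Hamming distance $l$. Indeed, its projection is a non-backtracking walk shorter than the girth, and so repeats no edge.

(ii) Two distinct vertices at Hamming distance $l<g$ are joined by a path of length $l$. Indeed, for $(v,F)$ and $(w,F')$, the set $F\triangle F'$ is a nonempty forest whose odd-degree vertices form $\{v\}\triangle\{w\}$. It is therefore a path from $v$ to $w$, and it lifts to the required path.

Each subdivided tree lifts to vertex-disjoint copies of itself, one per sheet of the cover. These copies are isometric to the original, by (i) and Lemma 14(c). Let $k\le2^q$ be the total number of lifted trees. As $H$ has equally many trees and hubs, $k$ is also the number of lifted hubs.

Put one cluster of type $T$ on each lifted tree. The hubs and the subdivision vertices are not data points.

*The pairs are placed.* Suppose that two of the clusters, $A$ and $B$, are not remote. By (ii), a path shorter than $\Gamma$ leads from $A$ to $B$. Let $x$ be its last vertex in the tree of $A$. Let $y$ be the first subsequent vertex in the tree of $B$, and let $m$ be the length of the segment between them. Edges leave a lifted tree only at free points, so $x$ and $y$ are free.

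For $a\in A$ and $b\in B$, the route from $a$ to $x$, along the segment, and from $y$ to $b$ is a path shorter than $3\Gamma=g$. By (i), $h(a,b)=h(a,x)+m+h(y,b)$. The pair is thus a junction.

*A cheaper partition.* Each free point is adjacent to exactly one lifted hub. Assign every data point to the hub adjacent to a nearest free point of its own cluster. This produces $k$ groups. In each group, take as the centre a free point adjacent to the hub.

A copy of $a\in T$ is within $h(a,\Phi)+2$ of its centre. By Lemma 14(d) and $\operatorname{cost}(T)>R|T|$:

$$
\frac{\mathrm{OPT}_k}{k}\le\sum_{a\in T}\big(h(a,\Phi)+2\big)^p\le\frac{2^p\operatorname{cost}(T)}{D-2}+4^p|T|<\frac{\operatorname{cost}(T)}{\alpha}.
$$

The $k$ clusters cost $k\operatorname{cost}(T)$ in total, so the position is winning. ∎

It remains to show that one of the two situations must occur.

*Proof of Theorem 13.* Put $N_*=\max\{2^q,4S+4\}$, and start the game with $N_*(2S\nu)^S$ singletons. We play in stages. A stage begins with $N\ge N_*$ clusters of one tame type $T$ of spread at most $R$. We merge until a cluster of spread greater than $L$ appears, or until at least $N/2$ of the starting clusters have been used.

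Suppose that a cluster of spread greater than $L$ appears. It is a union of two tame clusters, so it has at most $2S$ points. More than $N/2-2\ge2S$ starting clusters are still untouched. The position is winning by Lemma 16.

Otherwise, all the clusters are tame, and each contains at most $S$ starting clusters. At least $N/(2S)$ clusters are therefore new. At least $N/(2S\nu)$ of these share a type $T'$, with $|T'|\ge2|T|$. We discard all the others.

Tame clusters have at most $S$ points, so fewer than $S$ stages can end in this way. Hence at least $N_*$ clusters always remain. If $T'$ has spread greater than $R$, the position is winning by Lemma 17. If not, we begin the next stage.

The game thus reaches a winning position, and Lemma 15 supplies the required run. ∎

### 6.3. A rate in metric spaces

The cover makes $k$ very large compared with $\alpha$. In general metric spaces we can do without it.

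**Theorem 18.** Fix $z\ge1$. For every linkage defined on all finite metric spaces, the greatest of its $z$-cost ratios at the levels $1,\dots,k$ is:

$$
\Omega\big((\log k/\log\log k)^{z/4}\big),
$$

where the implied constant depends only on $z$.

*Proof.* Play the same game with $d=h$ and $p=z$. Define $D,R,W,L,r,S$ by the same formulae, and put $\Gamma=r+1$ and $g=2\Gamma$. The metric of a cluster is now the path metric of its skeleton, truncated at $\Gamma$. We require no embedding in a cube, and the only placements are the truncated junctions:

$$
h(a,b)=\min\{\Gamma,\ h(a,x)+m+h(y,b)\},\qquad m\in\{1,\dots,\Gamma\}.
$$

Every cluster now has a skeleton, so Lemma 14(c) is not needed. Parts (a), (b), and (d) keep their proofs, because $r<\Gamma$ and truncation is monotone. There are still finitely many tame types. Lemma 15 holds for any metric on $X$ that places all the pairs, with gaps above $\Gamma$ replaced by $\Gamma$. In Lemma 16, we set all the distances between $G$ and $Y$ to $\Gamma$.

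In Lemma 17, we use $H$ itself with its truncated path metric, which takes at most $4S^g$ clusters. To check the placements, take a path in $H$ shorter than $\Gamma$, and contract each tree. We obtain a trail with fewer than $\Gamma$ edges in the bipartite graph. As the girth is at least $2\Gamma$, this trail is the unique path with fewer than $\Gamma$ edges between its ends.

Consequently, a short path with both ends in one tree stays in that tree. All short paths between two given trees have the same exit point, entry point, and segment in between. Each pair is therefore a truncated junction, with $m=\Gamma$ if there is no short path. The cost estimates in both lemmas are unchanged.

We obtain a ratio above $\alpha$ at a level not exceeding $\max\{2S+1,4S^{2\Gamma}\}$. For $\alpha\ge2$, we have $L=O(\alpha^2)$, $\Gamma=O(\alpha^{2/z})$, and $\log S=O(\alpha^{2/z}\log\alpha)$. The logarithm of this level is thus $O(\alpha^{4/z}\log\alpha)$, which gives the claim. ∎

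## 7. Conclusion and Future Work

We have determined for which of the standard objectives a linkage function can give a constant approximation ratio. For the maximum diameter and radius, such linkages exist, but the isometry-invariant ones must produce inversions. Forbidding inversions raises the best ratio from a constant to $\Theta(k)$. For $k$-means and $k$-median, none exists. A deterministic constant-factor method cannot rank pairs of clusters using only the information within each pair.

We do not claim that the rate in Theorem 18 is tight, and the one implicit in Theorem 13 is much slower. For Ward's method in particular, the bound in [15] is stronger. Finding the best growth rate over all linkages remains open.

The dimension in Theorem 13 grows with $\alpha$, and the inputs in Theorem 5 are not Euclidean in general. In fixed dimension the picture differs, as complete linkage then has a constant ratio for the diameter [17].

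Finally, it would be interesting to know whether randomised linkages can attain a constant expected ratio for $k$-means. Another question is how close a linkage can come to $3+2\sqrt2$, the best factor that any hierarchy can guarantee for the diameter [3].
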